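# Level set regularization with one optical measurement recovers a Lipschitz absorbing inclusion only if its boundary is analytic

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the piecewise constant level set method of Agnelli, De Cezaro and Leitão (2018 *Inverse Problems* **34** 125003) for the absorption coefficient in diffuse optical tomography, in dimensions two and three. The diffusion coefficient is constant, the two absorption values are known, one nonnegative boundary current is applied, and the BV term has positive weight. The existing theory gives convergence to *some* solution of the inverse problem. We ask when this can be improved to convergence to the true inclusion, which we assume to be Lipschitz and compactly contained in the body, with connected exterior.

If its boundary is not real analytic, we construct a set of finite perimeter with identical data and a strictly smaller penalty. The reconstructions from exact data then remain at a positive distance from the inclusion, for all values of the regularization parameter. This failure survives small deformations, so the recovered inclusions are nowhere dense in every class $C^k$. Conversely, if the boundary is analytic and the search is confined to a sufficiently thin neighbourhood of it, the method converges to the true inclusion.

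Keywords: ill-posed problems, level set regularization, perimeter, nonuniqueness, analytic interfaces

## 1. Introduction

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a body whose absorption coefficient equals $c^2$ on a set $E$ and $c^1$ elsewhere. We write $c_E=c^1+b\chi_E$, with $b=c^2-c^1$. A boundary current $g$ generates the photon density $w_E$, which solves
$$-\Delta w_E+c_Ew_E=0\ \text{ in }\Omega,\qquad \partial_\nu w_E=g\ \text{ on }\partial\Omega. \tag{1}$$
The measurement is $F(E):=w_E|_{\partial\Omega}$. The task is to find an inclusion $D$ from data $y^\delta$ with $\|y^\delta-F(D)\|_Y\le\delta$.

In the piecewise constant level set (PCLS) method of [1], the coefficient is an affine function of a level set function $\phi$ subject to $\phi(\phi-1)=0$. The penalty is $\|\phi\|_{L_4}^4$ plus $\beta>0$ times the total variation of the coefficient. A feasible $\phi$ is $\chi_E$ or $1-\chi_E$, depending on the labelling of the phases. After rescaling $\alpha$ and dropping a constant, the method therefore minimizes
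$$\mathcal F_\alpha(E):=\|F(E)-y^\delta\|_Y^2+\alpha\mathcal R(E),\qquad \mathcal R(E):=P(E)+\kappa|E|, \tag{2}$$
where $P$ is the perimeter in $\Omega$ and $\kappa=\pm1/(\beta|b|)$. We allow any $\kappa\in\mathbb R$.

Theorems 5 and 6 of [1] concern minimizers of an augmented Lagrangian whose multipliers support an exact penalty representation. By definition, these are the minimizers of (2), and we work with (2) directly. The two theorems state that subsequences converge to a solution of $F(E)=F(D)$ when $\alpha\to0$ and $\delta^2/\alpha\to0$. Our question is whether that solution is $D$.

### 1.1. Review on convergence results for level set methods

Convergence to a solution of the operator equation was established for smooth level set functions in [8], and for optical tomography in [2]. The augmented Lagrangian PCLS approach originates in [6]. These results do not identify the limit with the true inclusion when the data fail to determine it.

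Finer conclusions are available for convex total variation regularization of linear problems. They include Hausdorff convergence of level sets [4, 13] and exact support recovery [5]. In those results a source condition is a hypothesis. Here we show that, for (2), convergence to $D$ *implies* a local source condition.

### 1.2. Remarks on uniqueness with one measurement

The recovery of $D$ from one pair of Cauchy data for an equation of type (1) is studied in [11]; see also [19]. Its linear counterpart is the inverse potential problem. There, uniqueness holds among sets that are star-shaped with respect to a common point (see [14]), and it fails among Jordan domains [17, 20]. Such counterexamples are specially constructed pairs. They do not say whether a penalty selects a given inclusion.

Our construction applies to every inclusion, and it controls the perimeter. It uses infinitely many small balls, an idea that goes back to Wolff [18]. A related device, in which masses on successive spheres are discretized while a fraction is kept in reserve, occurs in the preprint [21] on degenerate conductivities. We know of no earlier result that characterizes the inclusions selected by (2).

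### 1.3. Main contributions

The following results hold under assumptions (A1)–(A4) below.

- A discrepancy of size $s$, caused by changing $D$ near its boundary, can be cancelled *exactly* at a cost $O(s^{1-1/d})$ in perimeter (theorem 1).
- Among the sets that have the same data as $D$ and differ from it only in a sufficiently thin neighbourhood of $\partial D$, the set $D$ minimizes $\mathcal R$ **if and only if $\partial D$ is real analytic** (theorems 5 and 6).
- If $\partial D$ is not analytic, the error of the method with exact data has a positive lower bound that is independent of $\alpha$. The bound also holds for all nearby inclusions, and for noisy data with $\delta^2/\alpha$ small (theorem 7).
- If $\partial D$ is analytic, the method converges to $D$ when it is restricted to a thin neighbourhood of $\partial D$ (theorem 8). This restriction cannot be removed in general (remark 2).

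### 1.4. Outline

Section 2 fixes the setting, and section 3 contains the construction. Section 4 proves the characterization, which section 5 applies to the method. Section 6 concludes. Two auxiliary results on elliptic equations are proved in appendix A.

## 2. The PCLS functional for one measurement

**Main assumptions:**

(A1) $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded Lipschitz domain, and $Y$ is $L_2(\partial\Omega)$ or $H^{1/2}(\partial\Omega)$.

(A2) $c^1,c^2>0$ and $b\ne0$.

(A3) $g\in H^{-1/2}(\partial\Omega)$ is nonnegative and nonzero.

(A4) $D$ is a nonempty open set with Lipschitz boundary, $\overline D\subset\Omega$, and $\Omega\setminus\overline D$ is connected.

**Definition 1.** Sets that differ by a null set are identified.

1. A set $E\subset\Omega$ is *admissible* if $P(E)<\infty$.
2. For $r\in(0,\infty]$, put $T_r:=\{x:\operatorname{dist}(x,\partial D)<r\}$. The class $\mathcal A_r$ consists of the admissible $E$ with $E\triangle D\subset T_r$. In particular, $\mathcal A_\infty$ is the class used in [1].
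3. A *twin* of a set $D'$ is an admissible set $E$ with $F(E)=F(D')$.

We write $w:=w_D$. By the maximum principle, $w>0$ in $\Omega$. Subtracting two copies of (1) and using $H^1\subset L_6$ gives
$$\|w_E-w_{E'}\|_{H^1}\le C|E\triangle E'|^{2/3}.$$
Since $\mathcal R$ is lower semicontinuous in $L_1$ and has compact sublevel sets, $\mathcal F_\alpha$ attains its minimum on each $\mathcal A_r$. We use the standard elliptic estimates of [10] and the theory of sets of finite perimeter in [3] without further reference.

## 3. Construction of sets with identical data

Fix $r>0$. Choose a smooth open set $O$ with
$$\overline D\subset O,\qquad \overline O\subset\Omega\cap(D\cup T_r),$$
each component of which meets $D$. Let $B\subset D\cap T_r$ be a finite union of disjoint closed balls that meets every component of $O$. Let $G\in H_0^1(O)$ solve $(-\Delta+c_D)G=\lambda\chi_B$, and put $\tau:=G/w$.

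The function $\tau$ is positive in $O$ and smooth near $\partial O$. By Hopf's lemma, $\nabla\tau\ne0$ on $\partial O$. We fix $\lambda$ so large that the closure of the collar
$$\Sigma:=\{x\in O:\tau(x)<2\}$$
is disjoint from $\overline D$ and contains no critical point of $\tau$.

For $j\ge0$ define the shells $S_j:=\{2^{-j-1}<\tau<2^{-j}\}$. Choose smooth cutoffs $\zeta_j$ that equal $1$ on $\{\tau\ge2^{-j}\}$, vanish on $\{\tau\le2^{-j-1}\}$ and outside $O$, and satisfy $|\nabla^i\zeta_j|\le C2^{ij}$ for $i\le 2$. We write $[\Delta,\zeta]z:=2\nabla\zeta\cdot\nabla z+z\Delta\zeta$.

Below, $r_1\in(0,\min\{r,1\})$ is so small that $\overline{T_{r_1}}\subset\{\tau>2\}\setminus B$. For $E\in\mathcal A_{r_1}$, define $z_E\in H^1_0(O)$ and the *discrepancy* $\eta(E)$ by
$$(-\Delta+c_E)z_E=-b(\chi_E-\chi_D)w,\qquad \eta(E):=\|z_E\|_{L_2(\Sigma)}. \tag{3}$$

**Theorem 1 (Exact correction).** *There are $r_1,s_0,A,C_0>0$ such that $\eta(E)\le1$ and $A\eta(E)<s_0$ for all $E\in\mathcal A_{r_1}$, and the following holds. If $E\in\mathcal A_{r_1}$ and $A\eta(E)<s\le s_0$, then there is $\rho>0$ such that every $D'\in\mathcal A_\rho$ has a twin $E^*\in\mathcal A_r$ with*
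$$\mathcal R(E^*)\le\mathcal R(E)+C_0s^{1-1/d}.$$

**Proof.** We first match the data with a coefficient that takes intermediate values. We then replace these values by balls, one shell at a time. The constants $C$ do not depend on $E,D',s,r_1$, nor on the parameters $k,h_0$ introduced below. We take $\rho\le r_1$ and write $w':=w_{D'}$. As $\rho\to0$, we have $w'\to w$ uniformly on $\overline O$.

*Step 1: a coefficient with intermediate values.* Define $\Phi$ by $\Phi(0)=\Phi'(0)=0$ and $\Phi''(t)=t^{12}\chi_{(0,1)}(t)$. Put $Z:=w\Phi(\tau)$ in $O$ and $Z:=0$ elsewhere. The identity $(\Delta-c_D)(w\varphi)=w^{-1}\operatorname{div}(w^2\nabla\varphi)$ gives, in $\Omega$,
$$(\Delta-c_D)Z=f_0:=w\tau^{12}|\nabla\tau|^2\chi_{\{0<\tau<1\}}-\lambda\Phi'(1)\chi_B .$$
Let $\varsigma$ be the sign of $b$, and let $z\in H^1_0(O)$ solve
$$(-\Delta+c_E)z=-b(\chi_E-\chi_{D'})w'-\varsigma sb(\chi_E-\chi_D)Z .$$
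The right-hand side is supported where $\zeta_0=1$. Hence $u_0:=w'+\varsigma sZ+\zeta_0z$ satisfies
$$(\Delta-c_E)u_0=\varsigma sf_0+[\Delta,\zeta_0]z .$$

In $\Sigma$ we have $\Delta z=c^1z$. Interior estimates and comparison with (3) yield
$$\|[\Delta,\zeta_0]z\|_\infty\le C\|z\|_{L_2(\Sigma)}\le C\big(\eta(E)+s|T_{r_1}|^{1/2}\big)+o(1)\qquad(\rho\to0).$$
Take $A$ large, $r_1$ small, and then $\rho$ small depending on $s$. The commutator, which vanishes outside $S_0$, is then at most $\frac s2\inf_{S_0}f_0$ in absolute value.

Moreover, $\|z\|_\infty\le C|T_{r_1}|^{1/2}$. For small $s_0,r_1,\rho$, it follows that $C^{-1}\le u_0\le C$ on $O$. Put $\theta_0:=(\Delta-c_E)u_0/(bu_0)$ in $O$, and $\theta_0:=0$ elsewhere. Then
$$C^{-1}s\tau^{12}\le\theta_0\le Cs\tau^{12}\ \text{ on }\{0<\tau<1\},\qquad -Cs\le\theta_0\le0\ \text{ on }B, \tag{4}$$
and $\theta_0$ vanishes off these two sets. The first set is disjoint from $E$, and the second is contained in $E$. Thus $0\le\chi_E+\theta_0\le1$ if $s_0$ is small.

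*Step 2: replacement by balls.* Put $E_0:=E$. We construct $E_k,\theta_k$ and $u_k\in H^1(\Omega)$ such that
$$\Delta u_k=c_ku_k\ \text{ in }\Omega,\qquad u_k=w'\ \text{ outside }O,\qquad c_k:=c^1+b(\chi_{E_k}+\theta_k). \tag{5}$$
For $k\ge1$ we also require:

- $E_k\triangle E\subset B\cup S_0\cup\dots\cup S_{k-1}$;
- $\theta_k$ vanishes outside $\{0<\tau<2^{-k}\}$, and $\theta_0/2\le\theta_k\le2\theta_0$ on this set;
- $\theta_k=\theta_0$ on $\{\tau<2^{-k-2}\}$.

If $s_0$ is small, these conditions imply that $c_k$ lies between $c^1$ and $c^2$. The $W^{2,4}$ estimate for the Dirichlet problem and the comparison principle then give
$$\|u_k\|_{C^1(\overline O)}\le C,\qquad u_k\ge C^{-1}\ \text{ on }O. \tag{6}$$

Suppose that stage $k-1$ is complete. Let $U_1:=B\cup S_0$ and $U_k:=S_{k-1}$ for $k\ge2$. Put $h:=h_02^{-5k}$, where $h_0$ is small. Among the points of $U_k$ at distance at least $h$ from $\partial U_k$, choose a maximal $h$-separated set $\{x_i\}$. It has at most $Ch^{-d}$ elements. The shells have thickness comparable to $2^{-k}$, and $|\nabla\tau|$ is bounded below on them. Therefore every point of $U_k$ is within $Ch$ of some $x_i$.

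Assigning each point to a nearest $x_i$ partitions $U_k$ into cells $V_i$. On each cell $\theta_{k-1}$ has one sign. Let $B_i$ be the ball with centre $x_i$ and volume
$$|B_i|=\int_{V_i}|\theta_{k-1}|\le Cs2^{-12k}h^d .$$
For small $s_0$ the radii are less than $h/2$, so these balls are disjoint and lie in $U_k$. Obtain $E_k$ from $E_{k-1}$ by removing the balls contained in $B$ and adding the others. Since $12(1-1/d)\ge6$,
$$\sum_iP(B_i)\le Ch^{-1}(s2^{-12k})^{1-1/d}\le Ch_0^{-1}s^{1-1/d}2^{-k}. \tag{7}$$

The function $q:=\chi_{E_k}-\chi_{E_{k-1}}-\theta_{k-1}\chi_{U_k}$ is a sum of pieces with integral zero and diameter at most $Ch$. Consequently,
$$\Big|\int q\varphi\Big|\le Chs2^{-12k}\|\varphi\|_{C^1(\overline O)}. \tag{8}$$
The coefficient $\tilde c:=c_{k-1}+bq$ lies between $c^1$ and $c^2$. Let $z_k\in H_0^1(O)$ solve
$$(-\Delta+\tilde c)z_k=-bqu_{k-1}.$$
The Dirichlet solution operator of $-\Delta+\tilde c$ maps $L_4(O)$ into $C^1(\overline O)$ with a uniform bound. By duality, (6) and (8) give $\|z_k\|_{L_{4/3}(O)}\le Chs2^{-12k}$.

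The shell $S_{k+1}$ has distance at least $C^{-1}2^{-k}$ from $U_k\cup\partial O$. Interior estimates at this scale give, on $S_{k+1}$,
$$|z_k|+2^{-k}|\nabla z_k|\le C2^{3k}hs2^{-12k}.$$
By the choice of $h$, it follows that
$$|z_k|+|[\Delta,\zeta_{k+1}]z_k|\le Ch_0s2^{-12k}\quad\text{on }S_{k+1}. \tag{9}$$
Now define
$$u_k:=u_{k-1}+\zeta_{k+1}z_k,\qquad \theta_k:=\theta_{k-1}\chi_{O\setminus U_k}+\frac{[\Delta,\zeta_{k+1}]z_k}{bu_k},$$
where the last term is zero outside $S_{k+1}$. Since $\zeta_{k+1}=1$ on $U_k$, we have $(\Delta-\tilde c)u_k=[\Delta,\zeta_{k+1}]z_k$. This is (5).

On $S_{k+1}$ we have $\theta_{k-1}=\theta_0\ge C^{-1}s2^{-12k}$. By (6) and (9), we can fix $h_0$, independently of $k$ and $s$, so that $u_k\ge(2C)^{-1}$ and $|\theta_k-\theta_0|\le\theta_0/2$ there. This completes the induction.

*Step 3: the limit.* In $L_1$, the sets $E_k$ converge to a set $E^*$, and $\theta_k\to0$. We have $E^*\triangle D\subset T_r$ and $|E^*\triangle E|\le Cs$. Summing (7) gives the required bound for $\mathcal R(E^*)$.

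By (5) and (6), a subsequence of $u_k$ converges weakly in $H^1(\Omega)$ to a solution of $\Delta u=c_{E^*}u$ that equals $w'$ outside $O$. This solution has Neumann datum $g$, so it is $w_{E^*}$. Hence $F(E^*)=F(D')$.

Finally, $\eta(E)\le C|T_{r_1}|^{1/2}$. A further reduction of $r_1$ gives the two bounds on $\eta$ in the statement. □

**Remark 1.** The choice $E=D'=D$ shows that every inclusion has twins different from itself. Sets with infinitely many components, such as these, are admissible in [1].

## 4. Characterization of the local minimizers of the penalty

### 4.1. Non-analytic inclusions are not minimizers

We keep the notation of section 3. If $D$ minimizes $\mathcal R$ among its twins, theorem 1 bounds the possible decrease of $\mathcal R$ by a power of $\eta$. We show that such a bound forces analyticity.

Let $K$ be the closure of $D\cup T_{r_1}$. For $f\in L_2(\Sigma)$, extended by zero, let $v_f\in H^1_0(O)$ solve $(-\Delta+c_D)v_f=f$. Then $\Delta v_f=c_Dv_f$ near $K$, and
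$$\|v_f\|_{C^{1,1/2}(K)}\le C\|f\|.$$
Here $\|f\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(\Sigma)$.

For a vector field $X\in C^1(\mathbb R^d;\mathbb R^d)$, write $\|X\|:=\sup|X|+\sup|DX|$. When $\|X\|$ is small, put $D_X:=(\mathrm{id}+X)(D)$. The area formula gives
$$\mathcal R(D_X)=\mathcal R(D)+\mathcal R'(X)+O(\|X\|^2),\qquad \mathcal R'(X):=\int_{\partial D}(\operatorname{div}_{\partial D}X+\kappa X\cdot\nu). \tag{10}$$
Define $M(X),LX\in L_2(\Sigma)$ by
$$\langle M(X),f\rangle:=\int(\chi_{D_X}-\chi_D)(w+z_{D_X})v_f,\qquad \langle LX,f\rangle:=\int_{\partial D}wv_f\,X\cdot\nu .$$
Testing (3) with $v_f$ shows that $\eta(D_X)=|b|\,\|M(X)\|$.

**Lemma 2.** *If $t$ is small and $\|X\|,\|\tilde X\|\le t$, then*
$$|\langle M(X+\tilde X)-M(X)-L\tilde X,f\rangle|\le Ct\|\tilde X\|\,\|v_f\|_{C^1(T_{3t})}.$$

**Proof.** Put $E:=D_X$, $E':=D_{X+\tilde X}$ and $\Psi_\xi:=\mathrm{id}+X+\xi\tilde X$. The transport formula reads
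$$\int(\chi_{E'}-\chi_E)\varphi=\int_0^1\!\!\int_{\partial D}\varphi(\Psi_\xi)\,\tilde X\cdot(\operatorname{cof}D\Psi_\xi)\nu\;dS\,d\xi . \tag{11}$$
Every point of $E\triangle E'$ lies on some $\Psi_\xi(\partial D)$. The area formula and the trace theorem therefore give
$$\int_{E\triangle E'}|\varphi|\le C\|\tilde X\|\,\|\varphi\|_{H^1(O)} .$$
The same estimate holds for $E\triangle D$, with $t$ in place of $\|\tilde X\|$. Energy estimates now yield $\|z_{E'}-z_E\|_{H^1}\le C\|\tilde X\|$ and $\|z_{E'}\|_{H^1}\le Ct$.

The quantity $\langle M(X+\tilde X)-M(X),f\rangle$ equals
$$\int(\chi_{E'}-\chi_E)wv_f+\int(\chi_{E'}-\chi_E)z_{E'}v_f+\int(\chi_E-\chi_D)(z_{E'}-z_E)v_f .$$
The last two terms satisfy the claimed bound. By (11), so does the difference between the first term and $\langle L\tilde X,f\rangle$. □

Next, put
$$|f|_*:=\sup_{\|X\|\le1}\langle LX,f\rangle,\qquad m(f):=\max_{\overline D}|v_f| .$$
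Since $D$ is Lipschitz, there is $\Lambda\ge1$ with the following property for all small $\varrho$:
$$\text{each }x\in T_\varrho\text{ lies in a ball }B(x',\Lambda\varrho)\text{ with }B(x',\varrho)\subset D. \tag{12}$$

**Lemma 3.** *For small $\varrho>0$,*
$$m(f)\le C\varrho^{-3}|f|_*+C\varrho\|v_f\|_{C^1(T_\varrho)}, \tag{13}$$
$$\|v_f\|_{C^1(T_\varrho)}\le C\varrho^{-7}|f|_*+C\varrho^{1/2}\|f\|. \tag{14}$$

**Proof.** By the maximum principle, $m(f)$ is attained at some $x_0\in\partial D$. Choose a fixed direction that is uniformly transversal to $\partial D$ near $x_0$. Multiply it by a bump supported in $B(x_0,\varrho)$, of height comparable to $\varrho$ and with the sign of $v_f(x_0)$. This gives a field with $\|X\|\le1$. Since $w$ is bounded below on $\partial D$, we obtain
$$|f|_*\ge C^{-1}\varrho^d\big(m(f)-\varrho\|v_f\|_{C^1(T_\varrho)}\big),$$
which implies (13).

At the centre $x'$ in (12), the interior gradient estimate gives $|\nabla v_f(x')|\le Cm(f)/\varrho$. The $C^{1,1/2}$ bound then gives
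$$\|v_f\|_{C^1(T_\varrho)}\le Cm(f)/\varrho+C\varrho^{1/2}\|f\|.$$
Inserting (13), with $\varrho^2$ in place of $\varrho$, proves (14). □

**Lemma 4.** *Suppose that, for some $C_1$,*
$$\mathcal R(D)\le\mathcal R(E)+C_1\eta(E)^{1/2}\qquad\text{for all }E\in\mathcal A_{r_1}. \tag{15}$$
*Then there is a solution $v$ of $\Delta v=c_Dv$ in a neighbourhood of $\overline D$ such that*
$$\mathcal R'(X)=\int_{\partial D}wv\,X\cdot\nu\qquad\text{for all }X. \tag{16}$$
*Moreover, $\partial D$ is real analytic.*

**Proof.** *Step 1: linearization of (15).* Let $\|X\|=1$, and let $t$ be small. The remainder $e:=M(tX)-tLX$ is of order $t^2$. Its square root is as large as the first-order change of $\mathcal R$, so we first reduce it by a second deformation.

Lemma 2 and (14), with $\varrho=t^{1/10}$, give
$$\langle e,f\rangle\le Ct^{13/10}|f|_*+Ct^{41/20}\|f\| .$$
The first term on the right is the support function of the convex set $\{-L\tilde X:\|\tilde X\|\le Ct^{13/10}\}$. By the separation theorem, $e$ is within distance $Ct^{41/20}$ of this set. Thus there is $\tilde X$ with
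$$\|\tilde X\|\le Ct^{13/10},\qquad \|e+L\tilde X\|\le 2Ct^{41/20}.$$
A second application of lemma 2 yields $\|M(tX+\tilde X)\|\le t\|LX\|+Ct^{41/20}$.

Apply (15) to $D_{tX+\tilde X}$, use (10), and divide by $t$. With $\varepsilon:=t^{1/40}$, we obtain
$$-\mathcal R'(X)\le C\varepsilon+C(\|LX\|/t)^{1/2}\le C\varepsilon+C\varepsilon^{-41}\|LX\| .$$
By homogeneity and a change of sign,
$$|\mathcal R'(X)|\le C\varepsilon\|X\|+C\varepsilon^{-41}\|LX\|$$
for all $X$ and all small $\varepsilon$.

*Step 2: approximate multipliers.* Take $\varepsilon=2^{-j}$, with $j$ large. Extend the functional $(X,LX)\mapsto\mathcal R'(X)$ to the product space by the Hahn–Banach theorem. This gives $f_j\in L_2(\Sigma)$ with
$$\|f_j\|\le C2^{41j},\qquad |\mathcal R'(X)-\langle LX,f_j\rangle|\le C2^{-j}\|X\|. \tag{17}$$
This is an approximate source condition in the spirit of [12].

*Step 3: convergence near $\overline D$.* The differences $d_j:=f_{j+1}-f_j$ satisfy $|d_j|_*\le C2^{-j}$ and $\|d_j\|\le C2^{41j}$. Put $m_j:=m(d_j)$ and $\omega:=1/250$. Lemma A.1 provides $\varrho_1>0$ such that
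$$\|v_{d_j}\|_{C^1(T_{\varrho_1})}\le Cm_j^{1-\omega}2^{41j\omega}. \tag{18}$$
For large $j$, inequality (13) with $\varrho=2^{-j/6}$ now gives
$$m_j\le C2^{-j/2}+C2^{-j/6}m_j^{1-\omega}2^{41j\omega}.$$
If the second term dominates, then $m_j\le C2^{-j(250/6-41)}=C2^{-2j/3}$. In either case, $m_j\le C2^{-j/2}$. The right-hand side of (18) is therefore at most $C2^{-j/3}$.

It follows that $v_{f_j}$ converges uniformly on $D\cup T_{\varrho_1}$ to a solution $v$. Passing to the limit in (17) proves (16). Analyticity follows from lemma A.2(i). □

**Theorem 5.** *Assume that $\partial D$ is not real analytic, and let $r\in(0,\infty]$. There are $\rho,\gamma>0$ such that every $D'\in\mathcal A_\rho$ has a twin $E^*\in\mathcal A_r$ with*
$$\mathcal R(E^*)\le\mathcal R(D)-2\gamma\le\mathcal R(D')-\gamma .$$
*In particular, this holds for $D'=D$.*

**Proof.** We may assume that $r<\infty$. By lemma 4, inequality (15) fails for $C_1=C_0A^{1-1/d}$ and some $E\in\mathcal A_{r_1}$. Since $\eta(E)\le1$, we have $\eta(E)^{1-1/d}\le\eta(E)^{1/2}$. We can therefore choose $s\in(A\eta(E),s_0]$ such that
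$$2\gamma:=\mathcal R(D)-\mathcal R(E)-C_0s^{1-1/d}>0 .$$
Theorem 1 gives the first inequality. The second follows from the lower semicontinuity of $\mathcal R$, after reducing $\rho$. □

### 4.2. Analytic inclusions are strict local minimizers

The next proof measures the excess perimeter by a relative energy, as in [7].

**Theorem 6.** *Assume that $\partial D$ is real analytic. There is $r_*>0$ such that every twin $E\in\mathcal A_{r_*}$ of $D$ with $E\ne D$ satisfies $\mathcal R(E)>\mathcal R(D)$.*

**Proof.** Put $\Gamma:=\partial D$, and let $\sigma$ be the signed distance to $\Gamma$, negative in $D$. On a fixed tube we use normal coordinates $x=y+t\nu(y)$, with Jacobian $J=1+O(|t|)$.

Let $r$ be small, and let $E\in\mathcal A_r$ be a twin with $\mathcal R(E)\le\mathcal R(D)$. The constants below do not depend on $r$ or $E$. Put $\chi:=\chi_E-\chi_D$, so that $\sigma\chi\ge0$, and define
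$$V:=\int\sigma\chi\,dx,\qquad q_0(y):=\int\chi\,dt,\qquad q_1(y):=\int t\chi\,dt,\qquad \mathcal E:=\int_{\partial^*E}(1-\nabla\sigma\cdot\nu_E).$$
Then $V\le Cr^2$, and $V$ is comparable to $\int_\Gamma q_1$. We must show that $V=0$.

*Step 1: use of the data.* On each normal segment, $(\int|\chi|\,dt)^2\le4q_1$. The one-dimensional Sobolev inequality along these segments gives
$$\int|\chi\varphi|\le C\sqrt V\,\|\varphi\|_{H^1(\Omega)}. \tag{19}$$
The function $z:=w_E-w$ solves $(-\Delta+c_E)z=-b\chi w$ with zero Neumann data. Hence $\|z\|_{H^1}\le C\sqrt V$. Its trace also vanishes. By (A4), the set $\Omega\setminus\overline{D\cup T_r}$ is connected for small $r$, so $z$ vanishes there by unique continuation.

Let $\psi$ be analytic on $\Gamma$. By lemma A.2(ii), there is a solution $v$ near $\overline D$ with $wv=\psi$ on $\Gamma$. If $r$ is small, depending on $\psi$, we may test $(-\Delta+c_D)z=-b\chi w_E$ with $v$. This gives $\int\chi wv=-\int\chi zv$. By (19) and the bound $|wvJ-\psi(y)|\le C_\psi|t|$, we conclude that
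$$\Big|\int_\Gamma q_0\psi\Big|\le C_\psi V. \tag{20}$$

*Step 2: use of the penalty.* The divergence theorem gives
$$0\ge\mathcal R(E)-\mathcal R(D)=\mathcal E+\int\chi(\Delta\sigma+\kappa)=\mathcal E+\int_\Gamma q_0(\Delta\sigma+\kappa)+O(V).$$
The restriction of $\Delta\sigma$ to $\Gamma$ is analytic. Thus (20) implies $\mathcal E\le CV$. We also have $P(E)\le C$ and
$$\int_{\partial^*E}\sigma^2\le r^2\mathcal E+\int\chi\operatorname{div}(\sigma^2\nabla\sigma)\le CV. \tag{21}$$

*Step 3: bounds in $BV(\Gamma)$.* Let $\xi$ be a smooth tangent field on $\Gamma$, and let $i\in\{0,1\}$. The field $t^iJ^{-1}(I+tD\nu)\xi$ is orthogonal to $\nabla\sigma$, and its divergence is $t^iJ^{-1}\operatorname{div}_\Gamma\xi$. Integrating this divergence against $\chi$ gives
$$|Dq_i|(\Gamma)\le C\int_{\partial^*E}|\sigma|^i\sqrt{1-(\nabla\sigma\cdot\nu_E)^2}\le C\sqrt{\mathcal E}\,\Big(\int_{\partial^*E}\sigma^{2i}\Big)^{1/2}.$$
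By step 2, $|Dq_0|(\Gamma)\le C\sqrt V$ and $|Dq_1|(\Gamma)\le CV$.

Since $\dim\Gamma\le2$, the Sobolev inequality gives $\|q_1\|_{L_2(\Gamma)}\le CV$. Hölder's inequality,
$$\int_\Gamma q_1\le\Big(\int_\Gamma\sqrt{q_1}\Big)^{2/3}\|q_1\|_{L_2(\Gamma)}^{2/3},$$
then implies $\sqrt V\le C\int_\Gamma\sqrt{q_1}$.

For almost every $y$, the function $t\mapsto\chi_E(y+t\nu(y))$ passes from $1$ to $0$ with finitely many jumps. If it has no upward jump, then $q_1=q_0^2/2$. By slicing, the remaining $y$ form a set of measure at most
$$C\int_{\partial^*E}(\nabla\sigma\cdot\nu_E)^-\le C\mathcal E .$$
On that set we use $q_1\le r^2$. Therefore
$$\sqrt V\le C\|q_0\|_{L_1(\Gamma)}+CrV. \tag{22}$$

*Step 4: conclusion.* The embedding $BV(\Gamma)\subset L_1(\Gamma)$ is compact, and polynomials are dense in $C(\Gamma)$. For each $\varepsilon>0$, the usual compactness argument gives finitely many polynomials $\psi_j$ such that
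$$\|q\|_{L_1(\Gamma)}\le\varepsilon|Dq|(\Gamma)+\sum_j\Big|\int_\Gamma q\psi_j\Big|\qquad\text{for all }q\in BV(\Gamma).$$
For $r$ small depending on $\varepsilon$, we combine this with (20) and (22):
$$\sqrt V\le C\varepsilon\sqrt V+C_\varepsilon V\le(C\varepsilon+C'_\varepsilon r)\sqrt V .$$
Choosing first $\varepsilon$ and then $r$ small forces $V=0$. □

## 5. Consequences for the regularization method

**Theorem 7 (Lower bound).** *Assume that $\partial D$ is not real analytic, and let $r\in(0,\infty]$. There are $\rho,\gamma,\varepsilon_0>0$ with the following property. Let $D'\in\mathcal A_\rho$, for instance $D'=D$. Let $\|y^\delta-F(D')\|_Y\le\delta$, and let $\alpha>0$ satisfy $\delta^2\le\gamma\alpha$. Then every minimizer $E$ of $\mathcal F_\alpha$ on $\mathcal A_r$ satisfies*
$$|E\triangle D'|\ge\varepsilon_0 .$$

**Proof.** Take $\rho,\gamma$ and $E^*$ from theorem 5. Comparison with $E^*$ gives $\alpha\mathcal R(E)\le\delta^2+\alpha\mathcal R(E^*)$. Hence $\mathcal R(E)\le\mathcal R(D)-\gamma$.

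The sublevel set $\{\mathcal R\le\mathcal R(D)-\gamma\}$ is closed in $L_1$ and does not contain $D$. Let $2\varepsilon_0>0$ be its distance from $D$. It remains to reduce $\rho$ so that $|T_\rho|\le\varepsilon_0$. □

For exact data, the bound holds for every $\alpha>0$. Hence no parameter choice rule, a priori or a posteriori, makes the method converge to $D$.

**Theorem 8 (Local convergence).** *Assume that $\partial D$ is real analytic, and let $0<r\le r_*$. Let $\|y^{\delta_k}-F(D)\|_Y\le\delta_k$, with $\alpha_k\to0$ and $\delta_k^2/\alpha_k\to0$. Then the corresponding minimizers $E_k$ on $\mathcal A_r$ satisfy $|E_k\triangle D|\to0$.*

**Proof.** Comparison with $D$ gives $\limsup\mathcal R(E_k)\le\mathcal R(D)$ and $F(E_k)\to F(D)$. The sequence is precompact in $L_1$. Each of its accumulation points is a twin of $D$ in $\mathcal A_r$ whose penalty is at most $\mathcal R(D)$. By theorem 6, it equals $D$. □

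**Remark 2.** For $1\le k\le\infty$, the non-analytic inclusions are dense among the $C^k$ inclusions, in the $C^k$ topology. By theorem 7, each of them has a neighbourhood on which the unrestricted method fails. The recovered inclusions are therefore nowhere dense. These neighbourhoods also contain analytic inclusions, so theorem 8 is false in general for $r=\infty$.

## 6. Conclusions

For one nonnegative current, constant diffusion and an inclusion satisfying (A4), we have determined how far the convergence theorems of [1] can be strengthened. Their limit can be the true inclusion only if its boundary is real analytic. Neither convexity nor $C^\infty$ smoothness is enough, even with exact data and arbitrarily precise prior localization of the interface. Given sufficiently precise localization, analyticity is also sufficient.

The results concern the single-current functional with $\beta>0$. They do not cover the experiments of [1], which use four currents, or an unknown diffusion interface. The construction divides by one positive solution, and lemma 3 uses the maximum principle. An extension to several currents would need substitutes for both steps.

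## Appendix A. Two results on elliptic equations

**Lemma A.1.** *For each $\omega\in(0,1)$ there are $\varrho_1,C>0$ such that*
$$\|v_f\|_{C^1(T_{\varrho_1})}\le C\,m(f)^{1-\omega}\|f\|^\omega\qquad\text{for all }f\in L_2(\Sigma).$$

**Proof.** We use the frequency function, following [9]. Write $v=v_f$, and consider balls $B_t$, $t\le r_1$, centred at a point of $D$. They lie in $K$. Let $W(t)$ be the mean of $v^2$ over $\partial B_t$. It is nondecreasing, because $v^2$ is subharmonic. By the maximum principle and unique continuation, we may assume that $W>0$. Put
$$H:=\int_{\partial B_t}v^2,\qquad I:=\int_{B_t}(|\nabla v|^2+c_Dv^2)=\int_{\partial B_t}v\,\partial_\nu v,\qquad N:=\frac{tI}{H}=\frac{tW'}{2W}.$$
We have $H'=(d-1)H/t+2I$. Rellich's identity and the bound $\int_{B_t}v^2\le tH$ give
$$I'\ge\frac{d-2}{t}I+2\int_{\partial B_t}(\partial_\nu v)^2-C(I+H).$$
By the Cauchy–Schwarz inequality, $N'\ge-C(N+1)$. Thus $N(t)+1\le C(N(t')+1)$ for $t\le t'\le r_1$.

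Let $\varrho_2:=2\Lambda\varrho_1<r_1$. Integrating $W'/W=2N/t$ over $(\varrho_1,\varrho_2)$ and over $(\varrho_2,r_1)$ yields
$$\log\frac{W(\varrho_2)}{W(\varrho_1)}\le C\big(N(\varrho_2)+1\big)\le C+\frac{C}{\log(r_1/\varrho_2)}\log\frac{W(r_1)}{W(\varrho_1)},$$
with $C$ independent of $\varrho_1$. For small $\varrho_1$, we obtain $W(\varrho_2)\le CW(\varrho_1)^{1-\omega}W(r_1)^\omega$.

Choose the centre as in (12), with $\varrho=\varrho_1$. Then $W(\varrho_1)\le m(f)^2$ and $W(r_1)\le C\|f\|^2$. Interior estimates bound the $C^1$ norm of $v$ on $B_{\Lambda\varrho_1}$ by $C_{\varrho_1}W(\varrho_2)^{1/2}$. This proves the claim. □

We also use the following theorem of Morrey [16, chapter 6]. *Consider a smooth solution, in a half-ball, of a nonlinear elliptic system with boundary conditions on the flat part. Suppose that the linearization at the solution satisfies the complementing condition, and that the equations and boundary conditions are analytic in all their arguments. Then the solution is analytic up to the flat part.* Its application to free boundaries by flattening and reflection is taken from [15].

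**Lemma A.2.**

*(i) If $v$ solves $\Delta v=c_Dv$ near $\partial D$ and satisfies (16), then $\partial D$ is real analytic.*

*(ii) If $\partial D$ is real analytic and $\psi$ is analytic on $\partial D$, then there is a $C^1$ weak solution of $\Delta v=c_Dv$ in a neighbourhood of $\overline D$ with $wv=\psi$ on $\partial D$.*

**Proof.** (i) Locally, $D=\{x_d<h(x')\}$ with $h$ Lipschitz. Vertical fields in (16) give the weak form of
$$-\operatorname{div}\frac{\nabla h}{\sqrt{1+|\nabla h|^2}}=(wv)(x',h(x'))-\kappa. \tag{A.1}$$
This equation is uniformly elliptic, and its right-hand side is Lipschitz. The De Giorgi–Nash and Schauder estimates give $h\in C^{2,\vartheta}$ for some $\vartheta\in(0,1)$.

If $h\in C^{k,\vartheta}$ with $k\ge2$, then the Schauder estimates for transmission problems show that $w$ and $v$ are $C^{k,\vartheta}$ up to the interface, from each side. Equation (A.1) then gives $h\in C^{k+2,\vartheta}$. By induction, $h$ is smooth, and $w,v$ are smooth on each side.

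Let $\tilde h$ be a harmonic function in an upper half-ball with $\tilde h(x',0)=h(x')$. For large $\ell$, the maps
$$\Psi^\pm(x):=(x',\tilde h(x)\pm\ell x_d)$$
are local diffeomorphisms onto the two sides of the interface. The five functions $\tilde h$, $w\circ\Psi^\pm$ and $v\circ\Psi^\pm$ solve an analytic second-order system. Its principal symbol is triangular, with scalar elliptic entries on the diagonal. The five boundary conditions are (A.1) and the continuity of $w$, $v$ and their normal derivatives.

To check the complementing condition, take a decaying solution of the frozen principal problem with tangential frequency $\xi\ne0$. Its first component is a multiple of $e^{i\xi\cdot x'-|\xi|x_d}$. The principal part of (A.1) is an elliptic tangential operator that acts on this component alone, so the multiple is zero.

After the linear changes of variables are undone, each remaining pair gives a bounded function on $\mathbb R^d$. This function is harmonic on both sides of a hyperplane and $C^1$ across it, and it decays away from the hyperplane. It therefore vanishes. By Morrey's theorem, $h$ is analytic.

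(ii) Use the same system for $\tilde h$ and $w\circ\Psi^\pm$, with (A.1) replaced by the analytic Dirichlet condition $\tilde h=h$. It shows that $w|_{\partial D}$ is analytic. The solution of $\Delta v=c^2v$ in $D$ with boundary values $\psi/w$ is then analytic up to $\partial D$.

By the Cauchy–Kovalevskaya theorem, there is a solution of $\Delta v=c^1v$ in an exterior collar with the same Cauchy data on $\partial D$. The two pieces form the required solution. □
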